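# Nearly Stable Matchings in Random Markets: Size and Rank from One or Two Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching is *locally $d$-nearly stable* (Chen, Skowron, and Sorge, 2019) if it becomes stable after at most $d$ swaps of consecutive agents in each preference list. Deciding whether one swap per list allows a perfect matching is NP-hard. We study what so few swaps achieve in a market with $n$ agents per side, independently acceptable pairs, and uniformly random preferences.

If the expected list length tends to infinity, then with high probability a polynomial-time algorithm finds a locally $1$-nearly stable matching that leaves at most $1+o(1)$ times as many agents unmatched as a maximum matching. In particular, with high probability it is perfect whenever a perfect matching exists. The required list length thus drops from $\ln^2 n$ to $\ln n$. For complete lists, two swaps in each man's list reduce the men's best average rank from $\ln n$ to a quantity that is bounded in probability.

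## 1 Introduction

An instance of Stable Marriage [13] consists of $n$ men and $n$ women, each of whom ranks the acceptable agents on the other side. A matching is *stable* if no man and woman would both rather be together than stay as they are. Stable matchings always exist, but they can be much worse for the market than unstable ones.

Chen, Skowron, and Sorge [7] measure the stability that must be given up for a better outcome by counting swaps of consecutive agents in the preference lists. They give examples in which a single swap helps a great deal. They also show that such situations are hard to recognize: it is NP-hard to decide whether some perfect matching becomes stable after one swap per list. This leaves open what the trade-off looks like in a typical market. We study it in the standard random model, where each pair is acceptable with probability $p$ and all rankings are uniformly random. Write $k=np$.

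**Unmatched agents.** For large $k=o(\ln^2 n)$, stable matchings leave a fraction of about $e^{-\sqrt k}$ of the agents unmatched [15]. They become perfect only at $k\approx\ln^2 n$ [19, 21]. Without stability, the main obstacle is the fraction $e^{-k}$ of agents with empty lists, and perfect matchings appear at $k\approx\ln n$ [12].

One swap per list seems too little to close this gap. A typical stable partner has rank about $\sqrt k$, so one position is a vanishing correction. There are also small obstructions.

**Example 1.1.** Consider the following lists, with better partners on the left.

$$
\begin{array}{llll}
u: w\;w_1\;w_2 & u_1: w_3\;w & u_2: w & u_3: w_1\\
w: u\;u_1\;u_2 & w_1: u_3\;u & w_2: u & w_3: u_1
\end{array}
$$

The only perfect matching pairs $u$ with $w_2$ and $w$ with $u_2$. The pair $\{u,w\}$ blocks it, and still does so after one swap in every list. For constant $k$, this profile occurs as a connected component $\Omega(n)$ times with high probability. ⋄

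**Ranks.** With complete lists every stable matching is perfect, and the cost of stability shows in the ranks. Even in the men-optimal stable matching, the men's average rank is $(1+o(1))\ln n$ [18, 23].

**Our contributions.** We show that one swap per list closes the gap in size whenever $k\to\infty$, however slowly (Theorem 3.8). Example 1.1 shows that this hypothesis is needed. The matching is found in polynomial time, so the NP-hard problem above is solved with high probability at every density.

In particular, locally $1$-nearly stable perfect matchings have the same critical window and, with high probability, the same hitting time as perfect matchings. We also determine, to first order in the exponent, the least total number of swaps that yields a perfect stable matching when $k-\ln n\to\infty$ and $k=o(\ln^2n)$ (Corollary 3.9).

For complete lists, we show that two swaps per man, and none per woman, make the men's average rank bounded in probability (Theorem 4.5). Table 1 gives a summary.

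| Criterion | Stable | Locally $d$-nearly stable | Unrestricted |
|---|---|---|---|
| Unmatched men, if $k\to\infty$ and $\ln n-k\to\infty$ | $ne^{-(1+o(1))\sqrt k}$ | $(1+o(1))ne^{-k}$ for $d=1$ [Thm 3.8] | $(1+o(1))ne^{-k}$ |
| Threshold in $k$ for a perfect matching | $(1+o(1))\ln^2n$ | $\ln n+O(1)$ for $d=1$ [Cor 3.9] | $\ln n+O(1)$ |
| Men's best average rank, if $p=1$ | $(1+o(1))\ln n$ | bounded in probability for $d=2$ [Thm 4.5] | bounded |

*Table 1: The trade-offs in a uniformly random market.*

**Related work.** The closest results concern exact stability. Kanoria, Min, and Qian [15] estimate the number of unmatched agents when all men have lists of the same length. Pittel [19] finds the order of the threshold for perfect stable matchings, and Potukuchi and Singh [21] find its constant.

Relaxed stability in random markets with complete lists has also been studied. Pittel and Rudov [20] estimate the expected number of matchings that are stable under switching costs. Ashlagi, Braverman, and Zhao [3] describe welfare in matchings that are stable on a large submarket. For worst-case trade-offs between size and stability, see [6, 7, 10, 14]. Local near stability is equivalent to the maximal stability of Drummond and Boutilier [9], as shown in [7].

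Several of our tools have precedents.

- Our change of measure starts from the integral formulas of Knuth [16] and Pittel [19]. It follows the planting method [1]. Chin and Michelen [8] likewise condition on a matching being stable.
- Recursions on limiting trees are standard [2]. The growth rate of our search resembles that of the min-plus tree [5].
- Proposal sequences in which one agent refuses everybody appear in [4, 17]. Erdil and Ergin [11] use indifferences to improve stable matchings.

## 2 Basic Definitions, Notation, and the Random Model

Acceptability is mutual, and two acceptable agents are *neighbors*. The *rank*, or *position*, of an agent's first choice is $1$. An acceptable pair *blocks* a matching if each of its members is unmatched or prefers the other to its partner. A *swap* exchanges two consecutive entries of one list.

**Definition 2.1** ([7]). A matching is *locally $d$-nearly stable* if it is stable in some profile obtained by making at most $d$ swaps in each list.

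Moving an agent's partner up in its list creates no blocking pair. This gives the following (cf. [7, Proposition 2.7]).

**Observation 2.2.** Suppose that every blocking pair has a matched member who ranks the other member at most $d$ positions above its partner. Then at most $d$ swaps in the list of each such member make the matching stable.

**Proposition 2.3** ([22, Chapter 2]).

1. All stable matchings of a profile match the same agents.
2. If an agent is added, then matched agents on the other side stay matched, and unmatched agents on the same side stay unmatched. In particular, stable matchings do not get smaller.

In the *random market* $\mathcal P(n,p)$ there are $n$ men and $n$ women. Each pair $\{u,w\}$ is independently acceptable with probability $p=k/n$, and then receives independent uniform *scores* $X_{uw},X_{wu}\in[0,1]$. Agent $v$ ranks its neighbors $z$ by increasing $X_{vz}$. A randomized algorithm can sample scores consistent with given rankings, so we assume that it sees them. "With high probability" (whp) refers to $n\to\infty$.

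**Proposition 2.4** ([21, Theorem 1]). Fix $\varepsilon>0$. Whp all stable matchings of $\mathcal P(n,p)$ are perfect if $k\ge(1+\varepsilon)\ln^2n$, and none is perfect if $k\le(1-\varepsilon)\ln^2n$.

## 3 A Polynomial-Time Algorithm for Finding Large Nearly Stable Matchings

We start from a stable matching. To insert an unmatched man, we ask a woman to take him. The men who would then block with her must be given good enough partners, which leads to further requests. Swaps make this recursion terminate. It leaves some agents without partners, and we pair these up through chains of proposals.

Until Theorem 3.8, assume that $k\to\infty$ and $k\le3\ln^2n$. Put $N=\lceil e^{k^{1/3}}\rceil$.

- A quantity is *negligible* if it is $e^{-\Omega(\sqrt k)}$. Negative powers of $n$ are negligible, and so is a negligible quantity times a fixed power of $N$.
- A probability is *tiny* if it is $e^{-\omega(k+\ln n)}$.

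### 3.1 Certificates and How to Find Them

**Definition 3.1.** Consider a rooted tree whose levels alternate between *request nodes*, starting with the root, and *rival nodes*. A *certificate* for a node is a finite subtree rooted there. It must contain all children of each of its request nodes, and exactly one child of each of its rival nodes that has children.

Let $\phi(z)=\int_0^1e^{-zs}\,ds=(1-e^{-z})/z$. For $\lambda>0$ put $\theta=\phi(\lambda)$. Let $\mathcal T_\lambda$ be the Galton–Watson tree in which

$$
\begin{aligned}
\Pr(\text{a request node has $j$ children})&=\frac1{1-\theta}\int_0^1e^{-\lambda s}\frac{(\lambda s)^j}{j!}\,ds&&(j\ge1),\\
\Pr(\text{a rival node has $j$ children})&=\theta(1-\theta)^j&&(j\ge0).
\end{aligned}\tag{1}
$$

We will need certificates for $ne^{-\Theta(\sqrt k)}$ agents, so a search may look at only $e^{o(\sqrt k)}$ nodes. We define tests $A_i$ and $B_{i,t}$, each of which either returns a certificate for a rival node or fails. The tests $A_0$ and $B_{i,0}$ always fail.

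- $B_{i,t+1}$ succeeds if the node has no children. Otherwise it runs $A_i$ on all grandchildren, and succeeds if some child has no failing child. If there is no such child, it considers every child with exactly one failing child and runs $B_{i,t}$ on that grandchild. It succeeds if one of these runs does.
- $A_{i+1}$ runs $A_i$ and, if this fails, runs $B_{i,\lceil k\rceil}$.

The *search* runs $A_I$, where $I=\lceil k^{0.3}\rceil$, on all children of the root. It gives up after $N$ inspections of nodes, counted with repetition.

**Lemma 3.2.** If $\lambda=\Theta(\sqrt k)$, then the search finds a certificate for the root of $\mathcal T_\lambda$ with probability at least $1-e^{-k^{1/4}}$.

*Proof.* Ignore the limit $N$ at first. Put
$$z=z_i=\lambda\Pr(A_i\text{ fails}),\qquad y_t=\lambda\Pr(A_i\text{ and }B_{i,t}\text{ both fail}),\qquad D_t=z-y_t.$$
By Poisson thinning, a given child makes $B_{i,t+1}$ succeed with probability $(\psi-\theta)/(1-\theta)$, where
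$$\psi=\int_0^1e^{-zs}(1+D_ts)\,ds=\phi(z)+|\phi'(z)|D_t.$$
Hence $B_{i,t+1}$ fails with probability $\sum_{j\ge1}\theta(1-\psi)^j$. Since $\lambda\theta\le1$,
$$y_{t+1}\le 1/\psi-1.\tag{2}$$

Let $g(z)=1/\phi(z)-1=z-1+z/(e^z-1)$. Then $g'=|\phi'|/\phi^2\le1$ and $|\phi'|/\phi\le1/z$. Applying $1/(1+a)\le1-a+a^2$ in (2) gives
$$D_{t+1}\ge z-g(z)+g'(z)D_t-D_t^2/z.$$
Both $z-g(z)$ and $g'(z)$ tend to $1$ exponentially fast as $z\to\infty$. Also, the right side of (2) decreases in $D_t$. So there is a constant $z^*$ such that $z\ge z^*$ implies
$$D_{t+1}\ge\min\{D_t,\sqrt z/2\}+1/2.$$
It follows that $z_{i+1}\le z_i-\sqrt{z_i}/2$ when $z_i\ge z^*$.

When $z_i\le z^*$, inequality (2) gives $z_{i+1}\le g(z_i)\le(1-c)z_i$ for a constant $c>0$. This holds because $g(z)<z$ for $z>0$ and $g'(0)=1/2$. As $z_0=\lambda$ and $\sqrt\lambda=o(I)$, we get $z_I=e^{-\Omega(k^{0.3})}$. The root has at most $\lambda$ children in expectation, so the unlimited search fails with probability at most $z_I$.

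It remains to bound the cost. Let $C_i$ be the expected number of inspections made by $A_i$. Let $c_t$ be the expectation of the number made by $B_{i,t}$ times the indicator that $A_i$ fails. The test $B_{i,t+1}$ recurses only if every child has a failing child. Its recursive calls therefore cost, in expectation,
$$\sum_{j\ge1}\theta j(1-\phi(z))^{j-1}\lambda|\phi'(z)|\,c_t=\lambda\theta g'(z)\,c_t\le c_t.$$
There are $O(\lambda^2)=O(k)$ grandchildren in expectation, so $c_{t+1}\le c_t+O(k)(1+C_i)$. Thus $1+C_{i+1}\le O(k^2)(1+C_i)$. The whole search has expected cost $k^{O(I)}\le\sqrt N$, and Markov's inequality finishes the proof. ∎

### 3.2 The Algorithm

Let $M$ be a stable matching that leaves $\ell\ge1$ men, and hence $\ell$ women, unmatched. Its pairs are *couples*. The *cutoff* of a matched agent $v$ is $x_v=X_{vM(v)}$, and unmatched agents have cutoff $1$. Agent $v$ *desires* a neighbor $z$ if $X_{vz}<x_v$. No two agents desire each other. These terms always refer to $M$.

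A *stub* is an acceptable pair containing an unmatched agent, its *owner*. The other agent, its *port*, is matched. We describe the following constructions for men; those for women are symmetric.

**The tree of a stub.** The root is the port, and the owner serves as its parent.

- The children of a request node $w$ are the men whom she prefers to her parent and who either desire her or equal $M(w)$.
- For a rival node $u$ with parent $w$, let $w^+$ be the woman directly after $w$ in his list. If $w^+=M(u)$ or $w^+$ desires $u$, then $u$ has no children. Otherwise his children are $w^+$ and all women he prefers to $w$.

A request node never desires her parent, so her partner is one of her children.

To *execute* a certificate, match each of its request nodes to her parent, and each of its childless rivals to his $w^+$. Every rival then has a partner at most one position below his parent. Some agents lose their partners and get no new ones; we call them *loose*. They are the women $M(u)$ for rivals $u$ who desire their parent and have children, and the men $M(w^+)$ for childless rivals with $w^+\ne M(u)$. In both cases the former partner of the loose agent is strictly better off.

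**Exposures.** Initially the couples containing a port are *marked*. To *expose* an agent is to read its list and mark the couples of its neighbors. The exposure is *clean* if every neighbor, apart from the agent's partner and its parent (if it has one), belongs to a previously unmarked couple.

**Fans.** Put $F=\lceil N^2\sqrt{n/\ell}\,\rceil$. The *fan* of a loose man is grown in $F$ steps from a first-in-first-out queue that initially contains only him. In each step, remove the first man $u$ and expose him. If the exposure is clean, do the following.

- Let $w_1$ be the first woman in his list who desires him.
- Let $w_2$ be the woman directly after $w_1$, provided she also desires him.
- For each $w_i$ that exists, append $M(w_i)$ to the queue if his cutoff lies in $[N^{-2},1/2]$.

The fan *succeeds* if the queue never empties and has at least $t/k$ members after step $t$, for all $k^3\le t\le F$. The final members are its *leaves*.

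To *execute the fan towards a leaf*, match each man on the path to that leaf with the partner of the next man on the path. The leaf then becomes loose in place of the root.

A *link* is a pair of leaves $u$ and $w$, of a men's fan and a women's fan, such that $w$ desires $u$ and directly follows $M(u)$ in his list.

**Algorithm 1.**

1. Compute the men-optimal stable matching $M$. If it is perfect, return it.
2. In the order of the ports, make an *attempt* for each stub that is the only stub meeting its port's couple. Run the search on its tree, exposing each node when first inspected. Then grow a fan for each agent whom the certificate would leave loose. The attempt fails if the search fails, makes an unclean exposure, or meets a missing $w^+$, or if a fan fails.
3. Call a stub *good* if its attempt succeeded and each of its fans still has at least $F/(2k)$ leaves without an exposed neighbor.
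4. Choose $r$ men and $r$ women who own good stubs, with $r$ maximum. Choose one good stub for each and execute its certificate.
5. Among the fans of the chosen stubs, find a maximum matching between men's and women's fans joined by links. For each matched pair of fans, execute both towards the ends of a link and match these ends. Call the resulting matching $M'$.
6. Make the swaps described in the next proof. Return a stable matching of the resulting profile.

Each couple used by an attempt either contains its port or was first marked, through a unique acceptable pair, by a clean exposure of that attempt. So no agent has two roles, and $M'$ is a matching. The running time is polynomial because $N=n^{o(1)}$.

Every matching covers equally many men and women. Hence a man's certificate creates one more loose man than loose women, and symmetrically. The chosen stubs therefore have the same number $R\ge r$ of men's fans and of women's fans. Let $\nu$ be the number of links used.

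**Lemma 3.3.** Algorithm 1 returns a locally $1$-nearly stable matching with at most $\ell-r+R-\nu$ unmatched men. If $\ln(n/\ell)=O(\sqrt k)$, it makes at most $\ell e^{2k^{1/3}}$ swaps.

*Proof.* Temporarily delete the agents who are still loose in $M'$. Call an agent *demoted* if it is worse off in $M'$ than in $M$ and is not the man of a used link.

A member of a blocking pair of $M'$ who is not demoted desires the other member. For the man $u$ of a link, this holds because the only other possibility is $M(u)$, who prefers her new partner. So every blocking pair $\{a,b\}$ has a demoted member, say $a$.

Demoted agents were exposed cleanly. Two cleanly exposed neighbors form a couple or are parent and child. If $a$ and $b$ are both demoted and are parent and child, then they lie in an executed certificate. The child is not a request node, since $\{a,b\}\notin M'$. It is therefore a rival, whose new partner directly follows its parent.

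In all other cases $b$ desires $a$ or $b=M(a)$. There are three possibilities.

- If $a$ is a request node, then $b$ is one of its children, and the same conclusion holds.
- If $a$ is a rival, then it has moved exactly one position down. It cannot desire an agent who desires it. So $b=M(a)$, who is directly above $M'(a)$.
- If $a$ lies on a fan path, then $M(a)$ is better off, so $b$ desires $a$. Hence $b$ plays the role of $w_1$ and $M'(a)$ that of $w_2$.

By Observation 2.2, at most one swap per list makes $M'$ stable. By Proposition 2.3, restoring the deleted agents gives a stable matching of size at least $|M'|=|M|+r-(R-\nu)$.

Swaps are made only by rivals and by agents on fan paths. After step $k^3$, each generation of a successful fan multiplies the number of steps by at least $1+1/k$. Its depth is therefore at most $k^3+O(k\ln F)\le2k^3$. The number of swaps is at most $2\ell N(1+2k^3)\le\ell e^{2k^{1/3}}$. ∎

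### 3.3 A Planted Market

Fix a matching $M$ of size $m=n-\ell$, with $1\le\ell\le n/2$, and numbers $\lambda,\mu>0$. In the *planted market*, the pairs of $M$ are acceptable. The cutoffs of the matched agents are independent, with densities on $[0,1]$ proportional to $e^{-\mu x}$ for men and $e^{-\lambda x}$ for women. Given the cutoffs, all other pairs are drawn independently as in $\mathcal P(n,p)$, conditioned on not blocking $M$.

The parameters are *typical* if
$$\Big|e^{-\lambda}-\frac\ell n\Big|,\quad\Big|e^{-\mu}-\frac\ell n\Big|,\quad\Big|\frac{pm}{\lambda\mu}-1\Big|\ \le\ n^{-1/3}.$$

**Lemma 3.4.**

1. For typical parameters, $\lambda,\mu=\Theta(\sqrt k)$, $\ell=ne^{-\Theta(\sqrt k)}$, and $|\lambda\mu-k|$ is negligible. If $k=o(\ln^2n)$, then $\ell=(1+o(1))ne^{-\sqrt k}$.
2. Let $\mathcal E$ be a property of a market and a matching. Suppose its probability in the planted market is tiny, uniformly over typical parameters. Then whp every imperfect stable matching of $\mathcal P(n,p)$ admits typical parameters and does not have $\mathcal E$.

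*Proof.* (1) We have $\lambda\mu\ge k/4$, so $\max\{\lambda,\mu\}\ge\sqrt k/2$. Hence $\ell/n$, $e^{-\lambda}$, and $e^{-\mu}$ are all negligible. This gives the claims on $\lambda$, $\mu$, and $\lambda\mu$.

If $e^{-\lambda}\ge2n^{-1/3}$, then $\ln(n/\ell)\le\lambda+1$. Otherwise $\ln n\le3\lambda+3$. In both cases $\ln(n/\ell)=O(\sqrt k)$. If $k=o(\ln^2n)$, then $e^{-\lambda},e^{-\mu}=n^{-o(1)}$. So $\lambda$ and $\mu$ both equal $\ln(n/\ell)+o(1)$, which is therefore $\sqrt k+o(1)$.

(2) Agents unmatched by a stable matching are mutually unacceptable. So $\ell>n/2$ has probability at most $4^ne^{-kn/4}$.

Let $1\le\ell\le n/2$, and let $S$ and $T$ be the sums of all men's and all women's cutoffs. In $\mathcal P(n,p)$, the event that $M$ is a stable matching with given cutoffs has density
$$p^m\prod_{\{u,w\}\notin M}(1-px_ux_w)\le p^me^{k-pST}.$$
Given this event, the market has the same law as the planted market with these cutoffs.

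Round $S$ and $T$ down to multiples $S_0,T_0\ge1$ of $1/n$. There are at most $n^5$ cells $(\ell,S_0,T_0)$. For a cell put
$$\mu=\frac m{S_0},\qquad\lambda=\frac m{T_0},\qquad\zeta=\frac{pS_0T_0}m=\frac{pm}{\lambda\mu},\qquad b(z)=\binom n\ell e^{-z\ell}(1-e^{-z})^m.$$
On the cell $\mu S\le m+1$. So the planted density of the men's cutoffs is at least $\binom n\ell\mu^me^{-m-1}/b(\mu)$, and similarly for the women.

There are $\binom n\ell^2m!$ matchings of size $m$, and $m!\le e\sqrt m(m/e)^m$. Hence the expected number of stable matchings in the cell that have a given property is at most
$$e^{k+3}\sqrt n\,(\zeta e^{1-\zeta})^m\,b(\lambda)\,b(\mu)$$
times the largest planted probability of that property.

Each of the last three factors is at most $1$. If the parameters are not typical, one of them is $e^{-\Omega(n^{1/3})}$; for $b$ this is Hoeffding's inequality. Summing over the cells proves the claim. ∎

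### 3.4 The Algorithm in the Planted Market

In this subsection we run steps 2–5 from the planted matching $M$, with typical parameters.

**Lemma 3.5.** Except with tiny probability, only $O((k+\ell)/k^{1/8})$ stubs are not good.

*Proof.* We use the following standard bound. If $Y$ is stochastically dominated by a binomial variable of mean $a$, then
$$\Pr(Y\ge y)\le(ea/y)^y.\tag{3}$$

*Revealing the market.* Generate each pair outside $M$ by tossing a coin with heads probability $p$. On tails the pair is unacceptable. On heads it is a *candidate* and gets two uniform scores. If these make it blocking, redraw the pair from its required conditional law; it is then acceptable with probability at most $p$. The coins are independent of the cutoffs.

Initially reveal, for each pair containing an unmatched agent, its coin and whether it is acceptable. When an agent is exposed, reveal its remaining coins, everything about its candidates, and the cutoffs in the couples they meet. A couple is *touched* if it meets a revealed candidate. Marked couples are touched. The cutoffs in untouched couples remain independent with their original laws.

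By (3), except with tiny probability there are at most $k^2\ell$ candidates at unmatched agents. There are then at most $B=k^2\ell N(F+1)$ exposures and, again except with tiny probability, at most $k^2B$ revealed candidates. Stop the analysis if one of these bounds is violated.

Since $B/n=O(k^2N^3\sqrt{\ell/n})$, only a negligible fraction of the couples is ever touched. Thus, given the past and up to negligible total variation distance, an exposure reveals $\mathrm{Poisson}(k)$ new candidates. They all meet untouched couples, and the blocking ones turn out to be unacceptable.

*The search.* A stub is *spoiled* if another revealed candidate meets its port's couple by the time its turn comes. Consider an unspoiled stub of a man, and condition on the past.

The search makes at most $N$ exposures. At negligible cost we may assume that they all behave as just described, so that they are clean. We may also treat the cutoffs as untruncated exponentials. Except with negligible probability, all cutoffs revealed by the search are at most $1/2$. The following identities hold up to negligible errors.

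A newly reached woman desires the exposed man with probability $1/\lambda$. A newly reached man desires the exposed woman with probability $1/\mu$. A child's cutoff and its score for its parent affect the tree above it only through whether it desires the parent. Given the shape explored so far, these data are therefore independent for different unexposed nodes. There are two cases.

- A request node $w$ has a uniform score $s$ for her parent and an $\mathrm{Exp}(\lambda)$ cutoff, conditioned on $x_w<s$. The scores of the men who desire her form a Poisson process of rate $k/\mu=\lambda$ above $x_w$. Together with $x_w$, this is a Poisson process of rate $\lambda$ conditioned to have a point below $s$. Her children are those points, which gives the first law in (1).

- A rival's score for his parent is $\mathrm{Exp}(\mu)$. If he desires her, his cutoff exceeds this score by an independent $\mathrm{Exp}(\mu)$. Below his cutoff, further neighbors occur at rate $k(1-1/\lambda)=k-\mu$. So he prefers exactly $j$ women to his parent with probability $\theta(1-\theta)^j$, as $\mu/k=1/\lambda=\theta$.

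  Independently of this, he is childless with probability $\theta$. If he desires his parent, this is the probability $\mu/k$ that his partner comes next. If he is her partner, it is the probability $1/\lambda$ that the next woman desires him. When he is not childless he has $j+1$ children. This gives the second law in (1).

The search can thus be coupled with the search on $\mathcal T_\lambda$ with negligible error, and Lemma 3.2 applies.

*The fans.* There are at most $N$ loose agents. The probability that one of them is adjacent to an agent exposed in another fan of this attempt is at most $pN^2F$, which is negligible. A man appended to a queue comes from a previously unmarked couple, and only men are exposed while his fan grows. So each man removed from the queue has cutoff at most $1/2$ and, apart from his partner, no exposed or unmatched neighbor.

In expectation $\Omega(\sqrt k)$ women desire him. Given the past, a step therefore appends nobody with probability at most $kN^{-2}$. It appends two men with probability $\Omega(k^{-1/2})\ge4/k$.

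The first $k^3$ steps all append somebody, except with probability $O(k^4N^{-2})$. The queue length has drift at least $3/k$. By Azuma's inequality, it falls below $t/k$ at a given step $t$ with probability at most $e^{-2t/k^2}$. Sum over $t\ge k^3$ and over the at most $N$ fans. Altogether, an attempt at an unspoiled stub fails with conditional probability at most $2e^{-k^{1/4}}$.

*Counting.* Put $y=(k+\ell)/k^{1/8}$. A stub can fail to be good in three ways.

- It is spoiled. This needs a head at a couple that already has a candidate to an unmatched agent, and each such head spoils at most two stubs. At most $(2\ell+B)k^2\ell$ such coins are tossed, so the mean number of heads is $\ell$ times a negligible quantity.
- It is unspoiled and its attempt fails. The number of these is dominated by $\mathrm{Bin}(\lceil k^2\ell\rceil,2e^{-k^{1/4}})$.
- One of its fans acquires at least $F/(2k)$ leaves with a subsequently exposed neighbor. For $y$ stubs this needs $yF/(2k)$ heads among at most $B^2$ coins. Their mean $pB^2$ is $\ell F$ times a negligible quantity.

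By (3), each count exceeds $2y$ with probability at most $\exp(-\Omega(k^{1/8}(k+\ell)))$. This is tiny, because $\ln n=\ln\ell+O(\sqrt k)$. ∎

**Lemma 3.6.** Let $s=\lfloor ne^{-2k}\rfloor$. The probability that $r\ge\ell/2$ and $R-\nu>s$ is tiny.

*Proof.* Condition on everything revealed before step 5 and on all cutoffs, and suppose $R\ge\ell/2$. Pairs of unexposed matched agents are still independent.

Let $u$ be a leaf without exposed neighbors, and let $w$ be a leaf of a women's fan. They form a link if they are neighbors, $X_{uw}\in(x_u,x_u+1/k)$, $X_{wu}<N^{-2}$, and $u$ has no other score in that interval. This has probability at least $1/(3nN^2)$. These events are disjoint for different $w$ and independent for different $u$.

Hence $a$ given men's fans have no link to $b$ given women's fans with probability at most
$$\exp\Big(-\frac{aF}{2k}\cdot\frac{bF}{2k}\cdot\frac1{3nN^2}\Big)\le e^{-abN/R}.$$

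If $R-\nu>s$, then by Kőnig's theorem such sets exist with $a+b=R+s+1$. By symmetry of the bound, assume $a\le b$. Then $a>s$, $b\ge R/2$, and $R-b<a$. There are at most $(eR/a)^{2a}$ choices of the sets, and $R/a\le n/(s+1)\le e^{2k}$. The total probability is at most
$$2\sum_{a>s}e^{(4k+2-N/2)a}\le e^{-(s+1)N/3}.$$
This is tiny, since $\ln n\le2k+\ln(s+1)$. ∎

### 3.5 Back to the Random Market

Lemma 3.5 does not protect an agent with only one or two stubs. Such an agent fails with a probability that is not tiny, so Lemma 3.4 cannot handle it either. We use an exact symmetry of $\mathcal P(n,p)$ instead.

The *skeleton* of a market consists of its men-optimal stable matching $M$, the acceptable pairs of matched agents with their scores, and the scores that each port gives to its stubs. It omits the owners of the stubs and the owners' scores. Steps 2 and 3 depend only on the skeleton.

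**Lemma 3.7.** Given the skeleton, the stubs at each port have distinct, uniformly random owners among the unmatched agents of the other side, independently for different ports.

*Proof.* Reassign the owners and their scores in any such way. Then $M$ remains stable. By Proposition 2.3, the stable matchings of the new market match exactly the agents matched by $M$. Whether a matching of these agents is stable can be read from the skeleton. So the set of stable matchings is unchanged, and $M$ is still men-optimal. All these markets have equally many acceptable pairs, and hence the same density. ∎

Let $\iota$ be the larger of the numbers of men and of women with empty lists. Every matching leaves at least $\iota$ men unmatched. We can now prove our main result.

**Theorem 3.8.** Let $k=np\to\infty$. There is a randomized polynomial-time algorithm that whp finds a locally $1$-nearly stable matching of $\mathcal P(n,p)$ with at most $(1+o(1))\iota$ unmatched men. Whp it uses at most $\ell e^{2k^{1/3}}$ swaps in total, where $\ell$ is the number of men unmatched by the stable matchings.

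*Proof.* If $k>3\ln^2n$, return a stable matching and apply Proposition 2.4. Otherwise run Algorithm 1. We may assume $\ell\ge1$. By Lemma 3.4, whp $\ell=ne^{-\Theta(\sqrt k)}$ and the conclusions of Lemmas 3.5 and 3.6 hold. Let $Z$ be the set of unmatched men who own no good stub.

*Case 1: $k\le10\ln n$.* Then $\ell\ge\sqrt n$, so at most $\varepsilon\ell$ stubs are not good, where $\varepsilon=O(k^{-1/8})$. Condition on the skeleton and on the owners of the good stubs. This determines $Z$.

A good stub is alone at its port. So by Lemma 3.7, every other stub still has a uniformly random owner. In expectation at most $\varepsilon|Z|$ men in $Z$ have a nonempty list. By Markov's inequality, whp at most $\sqrt\varepsilon|Z|$ do, and so $|Z|\le(1+o(1))\iota$. Also $\iota\le ne^{-k/2}=o(\ell)$ whp.

*Case 2: $k>10\ln n$.* Whp every list has length at least $k/2$, so the men own at least $k\ell/3$ good stubs. Given such a skeleton, Lemma 3.7 yields $\Pr(Z\ne\emptyset)\le\ell e^{-k/3}=o(1)$.

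The same arguments apply to the women. Thus whp $\ell-r\le(1+o(1))\iota$ and $r\ge\ell/2$, and hence $R-\nu\le s$.

If $s\ge1$, then $k\le\frac12\ln n$. The number of men with empty lists is then binomial with mean $(1+o(1))ne^{-k}\to\infty$, so $s=o(\iota)$ whp. Lemma 3.3 completes the proof. ∎

**Corollary 3.9.**

1. For every sequence $p=p(n)$, whp $\mathcal P(n,p)$ has a locally $1$-nearly stable perfect matching if and only if it has a perfect matching. For $k=\ln n+c$ with $c$ fixed, the probability of having one tends to $e^{-2e^{-c}}$.
2. Let pairs become acceptable one at a time, in uniformly random order and with independent uniform scores. Whp a locally $1$-nearly stable perfect matching exists at the moment when the last empty list disappears.
3. Suppose there are $n$ women and at most $n$ men, and $np-\ln n\to\infty$. Then whp some locally $1$-nearly stable matching matches all men.
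4. Suppose $k-\ln n\to\infty$ and $k=o(\ln^2n)$. Then whp the least total number of swaps that yields a perfect stable matching is $ne^{-(1+o(1))\sqrt k}$.

*Proof.* (1) Passing to subsequences, either $k$ is bounded and whp some list is empty, or Theorem 3.8 applies. For $k=\ln n+c$, the number of empty lists is asymptotically Poisson with mean $2e^{-c}$ [12].

(2) Call a market *bad* if it has no empty list and no such matching. Let $L$ be the number of lists of length one. Given the market after $j$ pairs, the last pair is uniform among them. So the probability that the last empty list disappears at step $j$, in a bad market, is at most $\mathbb E_j[L\mathbf 1_{\rm bad}]/j$.

Fix $C$ and sum over $|j-n\ln n|\le Cn$. We have $\int_0^1\Pr(\mathrm{Bin}(n^2,p)=j)\,dp=1/(n^2+1)$, and almost all of this integral comes from $|np-\ln n|\le C+1$. The sum is therefore $O(1/\ln n)\sup_p\mathbb E_p[L\mathbf 1_{\rm bad}]$, with $p$ in this range. There $\mathbb E_pL^2=O(\ln^2n)$, so the sum is $o(1)$ by Theorem 3.8 and Cauchy–Schwarz. Finally let $C\to\infty$.

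(3) Add random men to balance the market, apply Theorem 3.8, and delete the added men from the swapped profile. Each list differs from its original by at most one swap. By Proposition 2.3, all remaining men are matched.

(4) One swap changes the set of unmatched agents by at most two [7, Theorem 2.6], so at least $\ell$ swaps are needed. By Theorem 3.8, $\ell e^{2k^{1/3}}$ swaps suffice. By Proposition 2.4 and Lemma 3.4, $\ell=(1+o(1))ne^{-\sqrt k}$ whp. ∎

## 4 Complete Preferences: Bounded Average Rank with Two Swaps

Now let $p=1$. The women propose while one fixed man $u_0$ refuses everybody, so that the men tend to improve. Under exact stability this must end when a woman runs out of men. We instead go back to the last moment at which a man could have chosen otherwise at the cost of two swaps.

### 4.1 Proposals with Backtracking

Let $\Lambda=\Lambda(n)\to\infty$ with $\Lambda\le\ln n$. Put
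$$K=\lceil\ln^3n\rceil,\qquad t_0=\frac1{1.1\ln n},\qquad t_1=\frac2\Lambda,\qquad t_2=\sqrt{t_1}.$$

For $j\le K$, the *slot* $(u,j)$ belongs to the $j$th woman in $u$'s list and carries her score for $u$. Each woman $w$ has a *pointer* $y_w$, which starts at $0$ and never decreases. One unmatched woman at a time is *active*, and her pointer increases continuously. A slot of hers *rings* when the pointer reaches its score.

*Time* is $t=\frac1n\sum_wy_w$. In this section $\lambda=1/t$ is called the *level*. Let $\rho_u$ be the least position among $u$'s rung slots, or $\infty$ if there is none.

**Algorithm 2.** Start with the empty matching and no *frozen* men. When $(u,j)$ rings, proceed as follows, using the value of $\rho_u$ just before the ring.

1. Suppose $u=u_0$. If $t\ge t_1$ and $j<\rho_u$, match him to the active woman and stop. Otherwise ignore the ring.
2. Suppose $u$ is frozen. If he prefers the active woman to his partner, a *hit* occurs. Otherwise ignore the ring.
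3. For any other man, ignore the ring if $j>\rho_u+2$. Otherwise make a *move* of *weight* $\rho_u+2$: he takes the active woman, and his previous partner becomes active. If he had none, a woman who has not yet been active becomes active. The move is a *fork* if $|j-\rho_u|\le2$ and neither $(u,\rho_u+1)$ nor $(u,\rho_u+2)$ had rung before.

An *exhaustion* occurs when the active woman's pointer reaches $1$. Hits and exhaustions are *failures*.

On a failure, undo all moves back to and including the latest fork that is not yet undone, and freeze their men. The woman of that fork becomes active again. If her pointer has moved since the fork, another failure occurs at once, called a *stale* failure. Let $\Phi$ be the total weight of the undone moves.

**Lemma 4.1.** Suppose that Algorithm 2 stops, every man has a rung slot by then, and no man's first move has been undone. Then its matching is perfect and becomes stable after at most two swaps in each man's list. The sum of the men's ranks is at most $\sum_u(\rho_u+2)+\Phi$.

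*Proof.* We first note:

($*$) A pointer resumes only if its woman is displaced from the slot at which it stopped, or her fork at that slot is undone.

Indeed, returning her to an earlier slot undoes the move that displaced her from it, and so freezes her partner. Reactivating her at an earlier fork causes a stale failure.

Call a slot *passed* if its woman is matched and prefers it to her present slot, or if she is active and it has rung. We claim that, whenever no failure is pending, each man $u\ne u_0$ holds a position at most $j+2$ for every passed slot $(u,j)$.

An unfrozen man always holds a position at most $\rho_u+2$. A frozen man lets the active woman pass only if he prefers his partner. By ($*$), activating a displaced woman passes no slot other than the one she held. Undoing moves restores the matching from just before a fork, and the only additional passed slot is that of the fork. Its man held exactly position $\rho_u\le j+2$ at that time. This proves the claim.

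At the end $u_0$ holds his best rung slot, so Observation 2.2 applies. Finally, a frozen man's position is at most the weight of his earliest undone move. ∎

### 4.2 Few Moves Are Undone

For the analysis, we *halt* the run at time $t_2$, at a failure before time $t_0$, or as soon as $\Phi>ne^{-\lambda/2}$. The last condition is checked after each single failure is processed. We also halt as soon as one of the following is violated.

- **(a)** For all $j\le K$, the number of men with $\rho_u>j$ is within $n^{2/3}$ of $n(1-t)^j$. No woman has more than $2K$ rung slots.
- **(b)** If $t\ge t_0/2$, every man has a rung slot. All but $10tn$ men have $3\le\rho_u\le K-2$, with positions $\rho_u+1$ and $\rho_u+2$ not yet rung.
- **(c)** If $t\ge t_0$ and $n^{-0.9}\le\Delta\le t^3$, the interval $[t-\Delta,t]$ contains at least $3n\Delta$ forks. It contains at most $n\Delta/10$ moves whose man moves again within it.
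- **(d)** No interval of length $n^{-0.9}$ contains more than $n^{0.11}$ rings. At most $n^{0.11}$ pairs of rings of the same man are within time $n^{-0.9}$ of each other.

**Lemma 4.2.** Whp the run is not halted by (a)–(d). From time $t_0/2$ until the halt, the conditional rates per unit of time are:

- at least $(4-o(1))n$ for forks;
- at most $(1+o(1))n\lambda$ for moves;
- at most $(2+o(1))n\lambda^2$ for moves counted with their weights;
- at most $(1+o(1))\Phi$ for hits.

*Proof.* Given the history, the slots of different men are independent. Given also a man's other slots, the woman and score $(w,s)$ of an unrung slot are uniform subject to $s>y_w$ and to $w$ owning none of those other slots. This set has measure between $n(1-t)-K$ and $n(1-t)$.

So each unrung slot rings at rate $(1+O(K/n))/(1-t)$, unless the active woman owns a rung slot of that man, in which case the rate is $0$. For each man this exception lasts a total time of at most $K/n$. At each moment it concerns at most $2K$ men.

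The four rate bounds now follow from (a) and (b). Here we use that at most $\Phi=o(n)$ men are frozen and at most $\Phi$ slots can cause a hit. Each unfrozen man $u\ne u_0$ with the property in (b) has four slots that give a fork.

The rate $1/(1-t)$ is that of a uniform time in $[0,1]$. So the ring times can be coupled with independent uniform times, in such a way that each man's ring times deviate with probability $O(K^2/n)$. Whp at most $K^3$ men deviate.

For independent times, the counts in (a), (b), and the first part of (d) follow from Chernoff bounds on a grid of mesh $1/n$. The second part of (d) follows from Markov's inequality. The first part of (c) follows from the fork rate and a Chernoff bound.

For the second part of (c), count the pairs of rings of a man $u$ in the interval whose positions are at most $\rho_u+2$, with $\rho_u$ taken at time $t-\Delta$. These counts are independent, are at most $K^2$, and have mean $O(\Delta^2/t^2)=o(\Delta)$. Since $n\Delta\ge n^{0.1}$, a Chernoff bound applies again. ∎

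**Lemma 4.3.** For $t_0\le T\le t_2$, the expected number of exhaustions up to time $T$ is at most $ne^{-0.95/T}$.

*Proof.* Call a slot $(u,j)$, with $u\ne u_0$ and $j\le K-2$, *final* if it is the only one among $(u,1),\dots,(u,j+2)$ to ring by time $T$. A final slot causes either a hit or a move that is not a fork. In the latter case the woman is not displaced by time $T$. By ($*$), her pointer does not move again by then.

Fix a woman, and suppose she is active at time $t\le T$. Per unit of her pointer, slots in position $j$ of men with $\rho_u>j+2$ ring at rate at least $(1-o(1))(1-t)^{j+2}-O(n^{-1/3})$. Given that such a slot rings, it is final with probability at least $e^{-(1+o(1))(j+2)(T-t)}$.

Summing over $j$, her pointer comes to rest until time $T$ with conditional hazard at least $(1-o(1))/T\ge0.95/T$ per unit. So it reaches $1$ with probability at most $e^{-0.95/T}$. ∎

**Lemma 4.4.** Let $f(\lambda)$ be the expected value of $\Phi$ at time $1/\lambda$, or at the end of the run if that is earlier. For $t_0\le1/\lambda\le t_2$ we have $f(\lambda)\le7ne^{-0.6\lambda}$. Moreover, no man's first move is undone before the halt.

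*Proof.* At a failure at time $t$, the interval $[t-t^3,t]$ contains at least $3nt^3>\Phi$ forks, so one of them is not yet undone. Backtracking therefore goes back by at most $t^3$, over which the level changes by $o(1)$. By (b), it never reaches a first move.

An *excursion* is a maximal interval that runs from a fork to the failure that undoes it. The undone moves are exactly the moves in excursions. An excursion contains equally many forks and failures, say $m$ of each. They cut it into fewer than $2m$ *stretches*.

*The main term.* Consider the excursions with $m=1$ that end in a hit. A given move is followed by a hit before any other fork or failure with conditional probability at most $(1+o(1))\Phi/(4n)$. Weight arrives at rate at most $(2+o(1))n/t^2$, and $|d\lambda|=dt/t^2$. So these excursions contribute at most
$$0.51\int_\lambda^{1/t_0}f(z)\,dz$$
to $f(\lambda)$.

*Heavy moves.* Call a move at level $z$ *heavy* if its weight exceeds $z^2$, or if it is followed by $\lceil z^2\rceil$ moves none of which is a fork. The coupling in Lemma 4.2 gives $\Pr(\rho_u>j)\le e^{-j/z}+O(K^2/n)$. Each later move is a fork with conditional probability at least $3/z$.

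So the heavy moves up to time $1/\lambda$ have expected total weight $O(ne^{-0.9\lambda}+K^4)$. The other moves of a stretch at level $z$ have total weight $O(z^4)$.

*Short excursions with a stale failure.* A stale failure requires the man of a fork to move again within the excursion. By (d), the excursions shorter than $n^{-0.9}$ that contain one have total weight at most $n^{0.22}(K+2)\le n^{0.3}$.

*The remaining excursions.* Those with $m=1$ end in an exhaustion. In those with $m\ge2$, the number $m'$ of hits and exhaustions satisfies $m'\ge\max\{2,0.9m\}$. For long excursions this follows from (c); the short ones have no stale failure.

List the $2m$ forks and failures of such an excursion in order. The $m'-1$ gaps between successive hits or exhaustions sum to less than $2m\le4.5(m'-1)$. So at least half of the gaps, and hence at least $m/5$, have length at most $9$.

The total number of stretches in the remaining excursions is therefore $O(E+H)$. Here $E$ counts exhaustions, and $H$ counts pairs of successive hits in one excursion with fewer than nine forks between them.

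Within one unit of level near $z$, Lemma 4.3 gives $\mathbb EE=O(ne^{-0.95z})$. Hits there occur at rate $O(ne^{-z/2})$, and each starts a pair counted by $H$ with conditional probability $O(e^{-z/2})$. So $\mathbb EH=O(ne^{-z})$. Multiplying by $O(z^4)$ and summing over levels $z\ge\lambda$ gives $O(ne^{-0.9\lambda})$.

*Conclusion.* We have $\lambda\ge1/t_2\to\infty$ and $ne^{-0.6\lambda}\ge n^{0.34}$. Hence
$$f(\lambda)\le0.51\int_\lambda^{1/t_0}f(z)\,dz+ne^{-0.6\lambda}.$$
Since $7\cdot0.51/0.6+1<7$, Grönwall's inequality gives the claim. ∎

**Theorem 4.5.** For every function $\Lambda(n)\to\infty$, whp $\mathcal P(n,1)$ has a locally $2$-nearly stable perfect matching in which the men's average rank is at most $\Lambda(n)$. It needs swaps only in the men's lists, and a randomized polynomial-time algorithm finds it whp.

*Proof.* We may assume $\Lambda\le\ln n$. Run Algorithm 2, which processes at most $nK$ rings.

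The first failure is an exhaustion. By Lemma 4.3, it occurs before $t_0$ with probability at most $n^{-0.045}$. By Lemma 4.4 and Markov's inequality, the bound on $\Phi$ halts the run between levels $z+1$ and $z$ with probability $O(e^{-0.1z})$. The sum over $z=1/t_2,\,1/t_2+1,\dots$ is $o(1)$. Together with Lemma 4.2, this shows that whp the run is not halted before $t_2$.

Under the independent uniform times, the best slot of $u_0$ to ring by time $t_2$ rings at a uniform time in $[0,t_2]$. Whp this is after $t_1$, and whp the ring times of $u_0$ do not deviate. So whp the algorithm stops during $[t_1,t_2]$.

Lemma 4.1 now applies. By (a), the men's total rank is at most $(1+o(1))n/t_1+\Phi\le\Lambda n$. ∎

## 5 Conclusion and Open Questions

In uniformly random markets with growing lists, one swap per agent removes asymptotically the whole loss in size caused by stability. With complete lists, two swaps per man remove the logarithm from the men's average rank. Both gains are obtained in polynomial time.

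Three questions remain open.

- Does one swap suffice in Theorem 4.5? With one swap the fork rate halves. The undone weight then grows as fast as exhaustions become more frequent, and our argument no longer gives a bounded rank.
- Theorem 3.8 is asymptotic when some lists are empty. For which $k<\ln n$ is some exactly maximum matching locally $1$-nearly stable whp?
- Our proofs rely on independent uniform preferences. Does one swap have a comparable effect under correlated preferences or in many-to-one markets?
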